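# A Short Proof That Truncated Loss Functions Are Most B-Robust for Boosting

Claude

*Autonomous unpublished manuscript*

Many loss functions for boosting lead to the same model of conditional probabilities, but they react differently to outliers. Kanamori, Takenouchi, Eguchi, and Murata showed that the worst-case reaction is smallest for a loss that is linear on misclassified samples. This note gives a short proof of their theorem, both for one-dimensional models and for a step of boosting. The proof differentiates the loss function only once. It needs neither the implicit function theorem nor an analysis of the weak learner. As a result, the original assumptions on higher derivatives and on the input distribution can be dropped.

## 1 Introduction

Boosting builds a classifier by adding weak hypotheses one at a time (Freund & Schapire, 1997), and each addition can be read as a descent step for a convex loss function (Friedman, Hastie, & Tibshirani, 2000). The slope of the loss determines the weight given to a sample. With a steep loss such as that of Adaboost, a few outliers can dominate the result (Rätsch, Onoda, & Müller, 2001).

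Kanamori, Takenouchi, Eguchi, and Murata (2007), cited below as KTEM, asked which loss is least affected by outliers among those associated with a given statistical model. Their answer is a loss $L_\rho$ whose slope is constant on misclassified samples. It minimizes the gross error sensitivity in one-dimensional models (their theorem 3) and the change-of-risk sensitivity of a boosting step (their theorem 4). A preliminary version appeared in Kanamori, Takenouchi, Eguchi, and Murata (2004), and robustness is also discussed by Murata, Takenouchi, Kanamori, and Eguchi (2004). The appendices of KTEM contain the only proof of both theorems known to us, and our comparisons are with that proof.

Most of its work lies in computing the two sensitivities. The estimating equation is differentiated for each label separately, which brings in $L''$. Since $L_\rho''$ does not exist at zero, inputs on the decision boundary must be excluded. The implicit function theorem then gives the influence function. For the boosting step, KTEM also show that the selected hypothesis does not depend on the contamination rate, use $L'''$ to differentiate the fitted coefficient twice, and expand the resulting risk.

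Our objective is to remove these steps. After averaging over the label, the derivative of the loss is a product of two factors. One depends only on the model and vanishes at the true predictor, so the other needs only to be continuous. This gives a single estimate, uniform over all hypotheses, from which both sensitivities follow. Optimality then says that a weighted mean does not exceed an essential supremum.

The ingredients have earlier sources. The product formula belongs to the theory of proper losses (Shuford, Albert, & Massengill, 1966; Buja, Stuetzle, & Shen, 2005; Reid & Williamson, 2010). KTEM use its sample version in their section 4.1 to interpret the estimator, although not in their proofs. Buzas (2023) describes margin losses by even weight functions and expresses the expected second derivative in those terms. Locating an M-estimate by a sign change is classical (Huber, 1964). Our final inequality is a rearrangement of the pointwise comparison in appendix C of KTEM, and it parallels the argument that the median is most B-robust (Hampel, Ronchetti, Rousseeuw, & Stahel, 1986). The contribution here is to use the product formula in place of the regularity analysis. No result from these works is assumed.

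Sections 2 and 3 introduce the boosting step and the loss functions. Section 4 states the results and recovers the theorems of KTEM. Section 5 gives examples, and section 6 concludes. The proofs are in four short appendices.

## 2 Boosting Steps

Let $\mathcal X$ be a measurable input space, with labels in $\{1,-1\}$. A *hypothesis* is any measurable function $h:\mathcal X\to\{1,-1\}$, and a *predictor* is any bounded measurable function on $\mathcal X$. These include the predictors of KTEM, which have the form $\sum_t\alpha_th_t$ with $\sum_t|\alpha_t|<\infty$.

Given a loss function $L$ and a distribution $Q$ on $\mathcal X\times\{1,-1\}$, a predictor $F$ has risk

$$R_L(Q,F)=\int L(-yF(x))\,dQ(x,y).$$

A boosting step from $F$ has two parts. A weak learner first returns a hypothesis $h$, usually by minimizing a weighted error over some class, exactly or approximately. A line search then replaces $F$ by $F+th$, where $t\in\mathbb R$ minimizes $R_L(Q,F+th)$. Our results hold however $h$ is selected.

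## 3 Loss Functions and Their Models

We use the same loss functions and smoothness conditions as KTEM.

**Definition 1 (Loss Function).** *A convex, strictly increasing function $L:\mathbb R\to\mathbb R$ is called a loss function if its restriction to $(-\infty,0)$ is strictly convex.*

The conditions are:

- **A1:** $L'$ exists and is continuous on $\mathbb R$.
- **A2:** On $\mathbb R\setminus\{0\}$, $L''$ exists, is continuous, and is bounded on bounded sets.
- **A3:** The same holds for $L'''$.

Conditions A2 and A3 serve only to state the original theorems in section 4.3.

Under A1, convexity gives $L'(z)\ge L(z)-L(z-1)>0$, so we may define

$$\rho_L(z)=\frac12\log\frac{L'(z)}{L'(-z)}.$$

Throughout, $\rho:\mathbb R\to\mathbb R$ is a fixed odd, continuously differentiable function with $\rho'>0$. We write $\mathcal L_\rho$ for the set of loss functions that satisfy A1 and $\rho_L=\rho$. In the associated model, a predictor $F$ assigns probability $p(yF(x))$ to label $y$ at input $x$, where

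$$p(z)=\frac1{1+e^{-2\rho(z)}}.$$

Here $p(-z)=1-p(z)$, and $p'$ is even, positive, and continuous. Since $p(z)/p(-z)=e^{2\rho(z)}$, we have

$$\rho_L=\rho\quad\Longleftrightarrow\quad v:=L'/p\ \text{ is an even function.}\tag{3.1}$$

The loss proposed by KTEM is

$$L_\rho(z)=\begin{cases}z,&z\ge0,\\[2pt] \displaystyle\int_0^z e^{2\rho(s)}\,ds,&z<0.\end{cases}$$

Its derivative,

$$L_\rho'(z)=\min\{1,e^{2\rho(z)}\}=\frac{p(z)}{p(|z|)},$$

is positive, continuous, and nondecreasing, and it is strictly increasing for $z<0$. Moreover, $L_\rho'/p$ is even. Hence $L_\rho\in\mathcal L_\rho$.

## 4 Optimality of the Truncated Loss

Fix any probability measure $\mu$ on $\mathcal X$ and any predictor $F$. The clean distribution and its contamination by an outlier $(\tilde x,\tilde y)$ are

$$P(dx,y)=\mu(dx)\,p(yF(x)),\qquad P_\varepsilon=(1-\varepsilon)P+\varepsilon\,\delta_{(\tilde x,\tilde y)}.$$

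For $L\in\mathcal L_\rho$, define

$$C(L)=\int v(F)\,p'(F)\,d\mu=\int L'(|F|)\,w\,d\mu,\qquad w=\frac{p'(|F|)}{p(|F|)}.\tag{4.1}$$

The two integrals agree because $v$ and $p'$ are even. Their integrands are positive and bounded, so $0<C(L)<\infty$. The weight $w$ is also positive and bounded, and it does not depend on $L$.

Both theorems rest on the following estimate, proved in appendix A.

**Lemma 1.** *Let $L\in\mathcal L_\rho$. For every hypothesis $h$, the risk $R_L(P,F+th)$ is differentiable in $t$, and*

$$\frac{d}{dt}R_L(P,F+th)=t\,\{C(L)+o(1)\}\qquad(t\to0),\tag{4.2}$$

*uniformly in $h$.*

**4.1 One-Dimensional Models.** Consider the model given by the predictors $H+\alpha h$, $\alpha\in\mathbb R$, where $H$ and $h$ are fixed. Let $\alpha_0$ be the true parameter, and take $F=H+\alpha_0h$. The estimate under contamination is $\alpha_0+t_\varepsilon$, where

$$t_\varepsilon\in\operatorname*{arg\,min}_{t\in\mathbb R}R_L(P_\varepsilon,F+th).\tag{4.3}$$

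**Definition 2 (Gross Error Sensitivity).** *The influence function and the gross error sensitivity of $L$ are*

$$\phi(\tilde x,\tilde y;L)=\lim_{\varepsilon\downarrow0}\frac{t_\varepsilon}{\varepsilon},\qquad \gamma(L)=\operatorname*{ess\,sup}_{(\tilde x,\tilde y)}|\phi(\tilde x,\tilde y;L)|,$$

*where the essential supremum refers to $P$. A minimizer of $\gamma$ in a class of loss functions is called most B-robust in that class.*

The next lemma shows that these quantities exist. It is proved in appendix B.

**Lemma 2.** *Let $L\in\mathcal L_\rho$, and fix any outlier $(\tilde x,\tilde y)$. For all sufficiently small $\varepsilon>0$, the minimum in equation 4.3 is attained for every hypothesis $h$. Moreover,*

$$\frac{t_\varepsilon}{\varepsilon}=\tilde y\,h(\tilde x)\,\frac{L'(-\tilde yF(\tilde x))}{C(L)}+o(1)\qquad(\varepsilon\downarrow0),\tag{4.4}$$

*uniformly in $h$ and in the choice of minimizer.*

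Comparing equations 4.1 and 4.4 gives the first theorem (see appendix C).

**Theorem 1.** *The loss $L_\rho$ is most B-robust in $\mathcal L_\rho$. More precisely, every $L\in\mathcal L_\rho$ satisfies*

$$\gamma(L)=\frac{\operatorname{ess\,sup}_\mu L'(|F|)}{\int L'(|F|)\,w\,d\mu}\ \ge\ \frac1{\int w\,d\mu}=\gamma(L_\rho),\tag{4.5}$$

*with equality if and only if $L'(|F|)$ is constant $\mu$-almost everywhere.*

In particular, once $F$ is given, $\gamma(L)$ does not depend on $h$.

**4.2 Robustness of a Boosting Step.** Now apply one boosting step with loss $L$ to the distribution $P_\varepsilon$, starting from the true predictor $F$. The output is $F+t_\varepsilon h_\varepsilon$, where $h_\varepsilon$ is the hypothesis returned by the weak learner and $t_\varepsilon$ satisfies equation 4.3 with $h=h_\varepsilon$. The hypothesis may depend in any way on $\varepsilon$, on $L$, and on the outlier. The damage is measured on clean data by a second loss $L_0\in\mathcal L_\rho$.

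**Definition 3 (Change-of-Risk Sensitivity).** *The change-of-risk function and the change-of-risk sensitivity of $L$ are*

$$\psi_{L_0}(\tilde x,\tilde y;L)=\lim_{\varepsilon\downarrow0}\frac{R_{L_0}(P,F+t_\varepsilon h_\varepsilon)-R_{L_0}(P,F)}{\varepsilon^2},$$

$$\gamma_{L_0}(L)=\operatorname*{ess\,sup}_{(\tilde x,\tilde y)}\psi_{L_0}(\tilde x,\tilde y;L).$$

Because both lemmas are uniform in $h$, they apply directly to this setting (see appendix D).

**Theorem 2.** *Let $L,L_0\in\mathcal L_\rho$. For every weak learner, the change-of-risk function exists at every outlier, and*

$$\gamma_{L_0}(L)=\tfrac12\,C(L_0)\,\gamma(L)^2.\tag{4.6}$$

*Consequently, $L_\rho$ minimizes $\gamma_{L_0}$ over $\mathcal L_\rho$.*

**4.3 The Original Statements.** KTEM minimize over smaller classes of loss functions. Their theorems 3 and 4 are contained in parts a and b of the following corollary.

**Corollary 1.**

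*(a) Among loss functions satisfying A1, A2, and $\rho_L=\rho$, the loss $L_\rho$ is most B-robust at every parameter $\alpha_0$ of every one-dimensional model.*

*(b) Let $\rho$ be twice continuously differentiable, and let $L_0\in\mathcal L_\rho$. Among loss functions satisfying A1, A2, A3, and $\rho_L=\rho$, the loss $L_\rho$ minimizes $\gamma_{L_0}$ at every predictor $F$.*

**Proof.** Both classes lie in $\mathcal L_\rho$, so by theorems 1 and 2 it suffices to check that they contain $L_\rho$. On each side of zero, $L_\rho'$ agrees with one of the functions $1$ and $e^{2\rho}$, which are as smooth as $\rho$ on all of $\mathbb R$. This gives A2 and, in part b, A3. ∎

For part a, KTEM also assume that $\mu(H+\alpha h=0)=0$ for all $\alpha$ near $\alpha_0$. For part b, they assume that $\mu(F=c)=0$ for all $c$ near zero and that $L_0$ satisfies A2. None of these assumptions is needed.

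## 5 Illustrative Examples

**Example 1.** For the logistic model, $\rho(z)=z$, the loss $L_\rho$ is that of Madaboost (Domingo & Watanabe, 2000). Here $p'=2p(1-p)$, so $w=2p(-|F|)$ is twice the conditional probability of the less likely label. Theorem 1 gives

$$\gamma(L_\rho)=\frac1{2e^*},$$

where $e^*$ is the Bayes error of $P$. For the Adaboost loss $L(z)=e^z$, which has the same model, it gives

$$\gamma(L)=\frac{\exp(\operatorname{ess\,sup}_\mu|F|)}{\int(\cosh F)^{-1}\,d\mu}.$$

The latter value is strictly larger unless $|F|$ is constant almost everywhere.

**Example 2.** The eta-boost loss $(1-\eta)e^z+\eta z$, with $0\le\eta<1$ (Takenouchi & Eguchi, 2004), corresponds to

$$\rho(z)=\frac12\log\frac{(1-\eta)e^z+\eta}{(1-\eta)e^{-z}+\eta}.$$

This function is odd and smooth, and its derivative is positive. The resulting $L_\rho$ is the robust eta-boost loss of KTEM. By theorems 1 and 2, it minimizes both sensitivities for every input distribution, including those with positive mass on the decision boundary.

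## 6 Conclusion

We derived both optimality theorems of KTEM from one first-order estimate of the derivative of the risk. Equation 4.5 also explains the form of the optimal loss. The worst outlier acts through the largest slope of the loss on misclassified samples, while the clean data resist it through a weighted mean of the same slopes. The ratio is smallest when the slope is constant.

As in the original theorems, the contamination is infinitesimal, the hypotheses take the values $\pm1$, and the boosting step starts at the true predictor. The effect of outliers over a whole run of boosting is a separate question.

## Appendix A: Proof of Lemma 1

At an input where $F(x)=z$, the prediction $u$ has expected loss $p(z)L(-u)+p(-z)L(u)$. Since $L'=vp$ with $v$ even, and $p(-z)=1-p(z)$,

$$\begin{aligned}\frac{\partial}{\partial u}\{p(z)L(-u)+p(-z)L(u)\}&=v(u)\{p(-z)p(u)-p(z)p(-u)\}\\&=v(u)\{p(u)-p(z)\}.\end{aligned}$$

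This expression is bounded on bounded sets, and $F$ is bounded. We may therefore differentiate under the integral sign:

$$\frac d{dt}R_L(P,F+th)=\int h\,v(F+th)\,\{p(F+th)-p(F)\}\,d\mu.$$

By the mean value theorem and $h^2=1$, the integrand at $x$ equals $t\,v(F(x)+th(x))\,p'(\xi)$ for some $\xi$ within $|t|$ of $F(x)$. The functions $v$ and $p'$ are bounded and uniformly continuous on $\{z:|z|\le\sup|F|+1\}$. Hence the integrand is $t\{v(F(x))p'(F(x))+o(1)\}$, uniformly in $x$ and $h$. Integration gives equation 4.2. ∎

## Appendix B: Proof of Lemma 2

Replacing $(h,t)$ by $(-h,-t)$ if necessary, we may assume that $h(\tilde x)=\tilde y$. Put $m=-\tilde yF(\tilde x)$. The line search minimizes the differentiable convex function

$$J(t)=(1-\varepsilon)R_L(P,F+th)+\varepsilon L(m-t).$$

For fixed $k\in\mathbb R$, lemma 1 and the continuity of $L'$ give

$$J'(k\varepsilon)=\varepsilon\,\{k\,C(L)-L'(m)+o(1)\}\qquad(\varepsilon\downarrow0),$$

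uniformly in $h$. Given $\delta>0$, take $k_\pm=L'(m)/C(L)\pm\delta$. For all $\varepsilon$ below a threshold independent of $h$, we then have

$$J'(k_-\varepsilon)<0<J'(k_+\varepsilon).$$

By convexity, $J$ attains its minimum over $\mathbb R$, and every minimizer lies between $k_-\varepsilon$ and $k_+\varepsilon$. Thus $|t_\varepsilon/\varepsilon-L'(m)/C(L)|<\delta$, which proves equation 4.4. ∎

## Appendix C: Proof of Theorem 1

By lemma 2, $|\phi(\tilde x,\tilde y;L)|=L'(-\tilde yF(\tilde x))/C(L)$. Both labels have positive conditional probability at every input, and $L'$ is nondecreasing. Hence $\gamma(L)=S/C(L)$, where $S=\operatorname{ess\,sup}_\mu L'(|F|)$. By equation 4.1,

$$C(L)=\int L'(|F|)\,w\,d\mu\le S\int w\,d\mu.$$

Since $w>0$, equality holds exactly when $L'(|F|)=S$ almost everywhere. This is the case for $L_\rho$, because $L_\rho'(|F|)=1$. ∎

## Appendix D: Proof of Theorem 2

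Applying lemma 1 to $L_0$ and integrating from $0$ to $t$ gives

$$R_{L_0}(P,F+th)-R_{L_0}(P,F)=\tfrac12\,t^2\{C(L_0)+o(1)\}\qquad(t\to0),$$

uniformly in $h$. Since lemma 2 is also uniform in $h$, we may substitute $h=h_\varepsilon$ and $t=t_\varepsilon$ to obtain

$$\psi_{L_0}(\tilde x,\tilde y;L)=\frac{C(L_0)}2\left(\frac{L'(-\tilde yF(\tilde x))}{C(L)}\right)^2.$$

Taking the essential supremum gives equation 4.6. The factor $C(L_0)$ is positive and does not depend on $L$, so theorem 1 shows that $L_\rho$ is a minimizer. ∎

## References

Buja, A., Stuetzle, W., & Shen, Y. (2005). *Loss functions for binary class probability estimation and classification: Structure and applications* (Tech. rep.). Philadelphia: University of Pennsylvania.

Buzas, J. S. (2023). *An analysis of loss functions for binary classification and regression*. arXiv:2301.07638.

Domingo, C., & Watanabe, O. (2000). MadaBoost: A modification of AdaBoost. In *Proceedings of the 13th Conference on Computational Learning Theory*. San Francisco: Morgan Kaufmann.

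Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*(1), 119–139.

Friedman, J. H., Hastie, T., & Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *Annals of Statistics, 28*, 337–407.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., & Stahel, W. A. (1986). *Robust statistics: The approach based on influence functions*. New York: Wiley.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics, 35*(1), 73–101.

Kanamori, T., Takenouchi, T., Eguchi, S., & Murata, N. (2004). The most robust loss function for boosting. In *Neural Information Processing: 11th International Conference, ICONIP* (pp. 496–501). Berlin: Springer.

Kanamori, T., Takenouchi, T., Eguchi, S., & Murata, N. (2007). Robust loss functions for boosting. *Neural Computation, 19*(8), 2183–2244.

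Murata, N., Takenouchi, T., Kanamori, T., & Eguchi, S. (2004). Information geometry of U-Boost and Bregman divergence. *Neural Computation, 16*(7), 1437–1481.

Rätsch, G., Onoda, T., & Müller, K.-R. (2001). Soft margins for AdaBoost. *Machine Learning, 42*(3), 287–320.

Reid, M. D., & Williamson, R. C. (2010). Composite binary losses. *Journal of Machine Learning Research, 11*, 2387–2422.

Shuford, E. H., Albert, A., & Massengill, H. E. (1966). Admissible probability measurement procedures. *Psychometrika, 31*(2), 125–145.

Takenouchi, T., & Eguchi, S. (2004). Robustifying AdaBoost by adding the naive error rate. *Neural Computation, 16*(4), 767–787.
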